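# Unbounded Trajectories of the Second-order in Time Continuous Newton Method: Three Is the Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a real Hilbert space $H$ we consider the system $\ddot x+\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$, where $\Phi$ is $\mathcal C^2$, bounded from below, and has a Hessian that is Lipschitz on bounded sets. Attouch and Redont proved that the gradient vanishes along bounded trajectories. We show that it vanishes along all trajectories when the Hessian is bounded from below, in particular when $\Phi$ is convex. If $\Phi$ is convex and $\dim H\le3$, every trajectory, bounded or not, is minimizing and has a limit velocity. In every dimension $\ge4$, both properties fail for some $\mathcal C^\infty$ convex function that attains its minimum. Along bounded trajectories the velocity tends to zero, which answers a question of Attouch and Redont. For convex $\Phi$ their energy converges at the optimal rate $O(1/t)$, although they need not converge.

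**Keywords:** Hessian-driven damping, Newton method, convex minimization, unbounded trajectory, critical dimension, adiabatic invariant.

**AMS classification:** 34D05, 37N40, 49M15, 90C25.

## 1 Introduction

A minimization algorithm can often be understood through the differential equation that it discretizes. For Newton's algorithm applied to $\Phi:H\to\mathbb R$, this equation is $\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$, and it degenerates wherever the Hessian does. Attouch and Redont [7] removed the degeneracy by means of an inertial term:

$$\ddot x(t)+\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0. \tag{1}$$

Their main theorem gives global existence, and shows that $\nabla\Phi(x(t))\to0$ if the trajectory is bounded. They deduce that bounded trajectories minimize convex functions. They obtain no rate, and they ask whether the velocity tends to zero.

Later work turned to the system

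$$\ddot x+\alpha\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0. \tag{2}$$

See Alvarez-Attouch-Bolte-Redont [1] for constant $\alpha>0$, Attouch-Peypouquet-Redont [6] and Attouch-Chbani-Fadili-Riahi [4] for $\alpha$ of order $1/t$, and [2,11] for recent nonconvex results. The convergence proofs there rely on the viscous term $\alpha\dot x$.

Equation (1) has no such term. A trajectory may therefore escape to infinity even when $\Phi$ is convex and has minimizers, so boundedness is a real restriction. Our purpose is to determine how far it can be removed. Section 2 does this for the gradient, in any Hilbert space, and answers the two questions above for bounded trajectories. Section 3 does it for the values and the velocity when $\Phi$ is convex. There the answer depends on the dimension, and changes between three and four.

## 2 Vanishing of the Gradient and of the Velocity

We keep the hypotheses of [7]:

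$$(\mathcal H)\qquad \Phi\in\mathcal C^2(H),\qquad \inf\Phi>-\infty,\qquad \nabla^2\Phi\text{ is Lipschitz on bounded sets.}$$

Put $g=\nabla\Phi(x)$ and $v=\dot x+g$. As in [1], equation (1) is equivalent to a system without Hessian:

$$\dot x=v-g,\qquad \dot v=-g. \tag{3}$$

By [7, Theorem 2.1], every Cauchy problem has a unique solution on $[0,+\infty[$. The energy $E=\frac12|v|^2+\Phi(x)$ satisfies $\dot E=-|g|^2$ and has a finite limit $E_\infty$. Hence $V=\sup|v|$ is finite and $g\in L^2(0,+\infty;H)$.

For a fixed unit vector $u$, write $x_u=\langle x,u\rangle$, and likewise for other vectors. From (3),

$$\frac d{dt}(x-v)=v,\qquad \frac d{dt}\Big(x_uv_u-\frac12v_u^2\Big)=v_u^2-x_ug_u. \tag{4}$$

The second formula is the virial identity of the system.

**Theorem 2.1** *Let $\Phi$ satisfy $(\mathcal H)$ and let $x$ be a trajectory of (1).*

(i) *Suppose that $\nabla^2\Phi\ge-\lambda I$ on the convex hull of the trajectory, for some $\lambda\ge0$. This holds if $\Phi$ is convex, and also if $x$ is bounded. Then $\dot x$ is bounded, and*
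$$\nabla\Phi(x(t))\to0,\qquad \tfrac12|\dot x(t)|^2+\Phi(x(t))\to E_\infty.$$

(ii) *If $x$ is bounded, then $\dot x(t)\to0$, $\ddot x(t)\to0$, $\Phi(x(t))\to E_\infty$, and $\dot x\in L^4(0,+\infty;H)$.*

(iii) *If $x$ is bounded and $\Phi$ is convex, then*
$$E(t)-\min\Phi=O(1/t),\qquad |\dot x(t)|+|\nabla\Phi(x(t))|=O(1/\sqrt t).$$
*If in addition $x(t)$ converges strongly, $O$ can be replaced by $o$.*

*Proof.* i) Since $g=v-\dot x$, equation (1) gives $\frac d{dt}|\dot x|^2\le C(1+|\dot x|^2)$. The integrals $\int_{t-1}^t|\dot x|^2$ are bounded, so Gronwall's lemma shows that $\dot x$ is bounded. So is $g$. The function
$$q=|\dot x|^2-|v|^2=|g|^2-2\langle g,v\rangle$$
is therefore in $L^2$, and $\dot q\le C$. If $q(t)\ge\varepsilon$, then $q\ge\varepsilon/2$ on $[t-\varepsilon/(2C),t]$. It follows that $\limsup q\le0$.

Fix $h>0$. Since $\int_t^{t+h}|g|\to0$ and $\Phi(x)=E-\frac12|v|^2$, we have
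$$x(t+h)-x(t)=hv(t)+o(1),\qquad \Phi(x(t+h))-\Phi(x(t))=o(1). \tag{5}$$
Insert this in
$$\Phi(x(t+h))-\Phi(x(t))\ge\langle g(t),x(t+h)-x(t)\rangle-\tfrac\lambda2|x(t+h)-x(t)|^2.$$
We get $\limsup\langle g,v\rangle\le\lambda hV^2/2$. As $h$ is arbitrary, $|g|^2=q+2\langle g,v\rangle\to0$. The second limit follows.

ii) By (5), $h\limsup|v|\le2\sup|x|$ for every $h>0$. Thus $v\to0$, and the three limits follow from (i) and (1).

Let $y=x-v$, and let $d_T$ be the larger of the diameters of $x([T,+\infty[)$ and $y([T,+\infty[)$. For $t\ge T$,
$$\frac d{dt}\Big(|v|^2\langle v,y-y(T)\rangle\Big)\ge|v|^4-3d_T|v|^2|g|\ge\tfrac12|v|^4-\tfrac92d_T^2|g|^2.$$
The differentiated quantity vanishes at $T$ and at infinity. Hence
$$\int_T^\infty|v|^4\le9d_T^2\int_T^\infty|g|^2. \tag{6}$$
Since $g\in L^2\cap L^\infty$, we obtain $\dot x\in L^4$.

iii) By (ii) and [7, Corollary 3.1], $E_\infty=\min\Phi$. Put $\mathcal E=E-E_\infty$. Letting $t'\to\infty$ in $\Phi(x(t))-\Phi(x(t'))\le\langle g(t),x(t)-x(t')\rangle$ gives $\mathcal E\le\frac12|v|^2+d_T|g|$ on $[T,+\infty[$. By (6),
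$$G(t):=\int_t^\infty\mathcal E^2\le7d_T^2\,\mathcal E(t)\qquad(t\ge T).$$
Since $\dot G=-\mathcal E^2$, this yields $G(T+t)\le(7d_T^2)^2/t$. Also $t\,\mathcal E(T+2t)^2\le G(T+t)$ by monotonicity. Therefore
$$\mathcal E(t)\le\frac{14\,d_T^2}{t-T}\qquad(t>T).$$
If $x$ converges strongly, then $d_T\to0$. Finally $|v|^2\le2\mathcal E$, and $|g|^2\le2L\mathcal E$ because $\Phi(x-g/L)\le\Phi(x)-|g|^2/(2L)$ for a large constant $L$. $\triangle$

## 3 Convergence of the Values and of the Velocity

We come to the main result.

**Theorem 3.1**

(i) *Let $\dim H\le3$, and let $\Phi$ be convex and satisfy $(\mathcal H)$. For every trajectory of (1) there is $v_\infty\in H$ such that*
$$\Phi(x(t))\to\inf\Phi,\qquad \dot x(t)\to v_\infty,\qquad E_\infty=\tfrac12|v_\infty|^2+\inf\Phi.$$
*The trajectory is bounded if and only if $v_\infty=0$.*

(ii) *Let $\dim H\ge4$. There are a convex $\mathcal C^\infty$ function $\Phi$ satisfying $(\mathcal H)$, with $\min\Phi=0$, and a trajectory of (1) such that $\limsup\Phi(x(t))>0$ and $\dot x(t)$ has no limit.*

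We first describe how a trajectory can escape.

**Proposition 3.1** *Let $\dim H<\infty$, and let $\Phi$ be convex and satisfy $(\mathcal H)$. Put*
$$\Gamma=\{d:\langle\nabla\Phi(\xi),d\rangle\le0\text{ for all }\xi\}.$$
*Then $x(t)/t$ converges to some $v_\infty\in\Gamma$, and $\langle v(t),d\rangle$ increases to $\langle v_\infty,d\rangle$ for every $d\in\Gamma$. The trajectory is bounded if and only if $v_\infty=0$.*

*Proof.* Convexity gives $\langle\nabla\Phi(\xi),x(t)-\xi\rangle\le E(0)-\Phi(\xi)$. So every limit of a sequence $\lambda_ix(t_i)$ with $\lambda_i\to0^+$ belongs to $\Gamma$.

For $d\in\Gamma$, the function $\langle v,d\rangle$ is bounded and nondecreasing. Hence the projection of $v$ on the span of $\Gamma$ has a limit $v_\infty$. By (4), $x(t)/t$ is bounded and its projection has the same limit. Its cluster points lie in $\Gamma$, so they all equal $v_\infty$.

If $v_\infty=0$, then $\langle v,d\rangle\le0$, and $\langle x,d\rangle$ is bounded from above for every $d\in\Gamma$. This rules out a sequence with $|x(t_i)|\to\infty$ and $x(t_i)/|x(t_i)|\to d$. The converse is clear. $\triangle$

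In both parts of the proof we single out a unit vector $e$ and decompose orthogonally:
$$x=se+z,\qquad v=v_0e+w,\qquad g=g_0e+p.$$
The *transversal energy* $W=\frac12|w|^2+\Phi(x)=E-\frac12v_0^2$ satisfies
$$\dot W=-|g|^2+v_0g_0. \tag{7}$$

### 3.1 Dimension at most three

Let $K\subset\mathbb R^2$ be a convex body with area $A$ and support function $h$. Its width function $N(\xi)=h(\xi)+h(-\xi)$ is a norm. John's theorem [10] provides a point $o$ and a centred ellipse $\mathcal B$ such that $o+\mathcal B\subset K\subset o+2\mathcal B$. Consequently
$$N(\xi)\le4\big(h(\xi)-\langle\xi,o\rangle\big),\qquad N(b)|\xi_b|\le2N(\xi), \tag{8}$$
where $b$ is a unit vector along either principal axis of $\mathcal B$.

We write $\wedge$ for the determinant and $u^\perp$ for $u$ rotated by a right angle. For $u\ne0$, put
$$P(K,u)=N(u)\min\{N(\xi):|u\wedge\xi|=1\}.$$
This is the least area of a parallelogram that contains $K$ and has two sides orthogonal to $u$.

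**Lemma 3.1** *The following hold, with an absolute constant $C$.*

(a) $A|\xi\wedge\xi'|\le N(\xi)N(\xi')$.

(b) *If $|u|=1$, $\tau>0$ and $\tau u\in K-K$, then $\tau N(u^\perp)\le2A$.*

(c) $A\le P(K,u)\le6A$.

(d) $P(K,u')\le(1+C\theta)P(K,u)$, *where* $\theta=A|u\wedge u'|/(N(u)N(u'))$.

*Proof.* For (a), enclose $K$ in two strips. For (b), join a chord $\tau u$ to the farthest point of $K$ on each side of it. For an ellipse, $P$ is $4/\pi$ times the area, so John's theorem gives (c).

By (c), it suffices to prove (d) for small $\theta$. We have $P(K,\cdot)=N/M$, where $M(u)=\max\{|u\wedge\xi|:N(\xi)\le1\}$ is a norm, and $AM\le N\le6AM$. Choose $\xi$ with $N(\xi)=1$ and $|u'\wedge\xi|=M(u')$, and write $u=\alpha u'+\beta\xi$. Then
$$N(u-\alpha u')=|\beta|=|u\wedge u'|/M(u')\le6\theta N(u),$$
and hence $M(u-\alpha u')\le36\theta M(u)$. The triangle inequalities for $N$ and $M$ give (d). $\triangle$

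*Proof of Theorem 3.1 (i).* Adding variables on which $\Phi$ does not depend, we may assume $H=\mathbb R^3$. Bounded trajectories are covered by Theorem 2.1. Otherwise take $e=v_\infty/|v_\infty|$. By Proposition 3.1, $\Phi$ is nonincreasing in $s$, and
$$g_0\le0,\qquad g_0\in L^1,\qquad v_0\to|v_\infty|,\qquad s\sim|v_\infty|t,\qquad z=o(t).$$
By (7), $W$ eventually decreases to a limit $W_\infty\ge\inf\Phi$. If equality holds, then $w\to0$ and $\Phi(x)\to\inf\Phi$, and Theorem 2.1 (i) completes the proof.

Suppose instead that $W_\infty>\inf\Phi$. After translating the origin and adding a constant to $\Phi$, we have $\Phi(0)=0<W_\infty$. We shall reach a contradiction. All indices $j$ below are large, and $c,C$ are positive constants independent of the indices.

*Step 1: sections of the sublevel sets.* Let $I_j=[2^j,2^{j+1}]$, and let $[f]_j$ be the mean of $f$ on $I_j$. Put
$$s_j=4|v_\infty|2^j,\qquad r_j=1+\sup_{t>0}|z(t)|\min\{1,2^{j+1}/t\}.$$
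Then $r_j\le r_{j+1}\le2r_j$ and $r_j=o(2^j)$. On $I_j$ we have $0\le s\le s_j$ and $|z|\le r_j$. For $\lambda>0$ define
$$K_j(\lambda)=\{\zeta\in e^\perp:|\zeta|\le r_j,\ \Phi(s_je+\zeta)\le\lambda\}.$$
This is a convex body with $0$ in its interior. Convexity, monotonicity in $s$ and $\Phi(0)=0$ give
$$K_j(\lambda)\subset K_{j+1}(\lambda)\subset2K_j(\lambda),\qquad K_j(\lambda)\subset K_j(\lambda')\subset\tfrac{\lambda'}{\lambda}K_j(\lambda)\quad(\lambda\le\lambda'). \tag{9}$$
For $t\in I_j$, we have $z(t)\in K_j(\lambda)$ whenever $\lambda\ge\Phi(x(t))$. The gradient inequality at $x(t)$ gives
$$\langle p,\zeta-z\rangle\le\lambda-\Phi(x)+|g_0|s_i\qquad(i\ge j,\ \zeta\in K_i(\lambda)). \tag{10}$$

Let $K_j=K_j(2W_\infty)$, with width function $N_j$, area $A_j$ and diameter $D_j$. It contains $z(I_j)$ and a fixed disc centred at $0$. Put
$$\eta_j=\int_{I_j}(|g_0|+|g|^2)\,dt+2^{-j}D_j.$$
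Then $\eta_j\to0$. Let $j^*$ be the largest integer such that $2^{j^*-j}\eta_j\le1$; thus $j^*-j\to\infty$.

By (4), for every unit vector $u\in e^\perp$,
$$[w_u^2]_j=[z_up_u]_j+O(\eta_j). \tag{11}$$
Since $\Phi(x)\le\langle g,x\rangle\le\langle p,z\rangle$, we get $W_\infty\le\frac32[|w|^2]_j+o(1)$. Identity (11) also bounds $[\langle p,z\rangle]_j$.

The John centre $o$ of $K_i$ satisfies $|o|\le D_i\le2^{i-j}D_j$, and $|\int_{I_j}p|\le2V$. So (8) and (10) give $[N_i(p)]_j\le C(1+2^{i-j}\eta_j)$. We have shown that
$$[|w|^2]_j\ge W_\infty/2,\qquad [N_{j^*}(p)]_j\le C. \tag{12}$$

*Step 2: a direction in which the sections do not grow.* We claim that there are a unit vector $u_j$ and a number $0<\rho_j\le D_j$ such that
$$N_{j^*}(u_j)\le C\rho_j,\qquad c\rho_ju_j\in K_j-K_j,\qquad \rho_j^2\ge c\,2^j/\eta_j. \tag{13}$$

One principal axis $b$ of the John ellipse of $K_j$ satisfies $[w_b^2]_j\ge W_\infty/4$. Let $\rho=\rho_j=N_j(b)$. By (11), (8) and (12),
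$$c/\rho\le[|p_b|]_j\le C/\rho.$$
The lower bound and the Cauchy-Schwarz inequality give the last part of (13).

Let $w^\tau(t)$ be the mean of $w$ on $[t,t+\tau]$. For a small $\gamma>0$, put
$$U=w^{\gamma\rho}-w^{\rho/\gamma}\quad\text{on } I'=[2^j,2^{j+1}-\rho/\gamma].$$
By (4), $\tau w^\tau(t)$ is an increment of $z-w$. It therefore lies in $C(K_j-K_j)$ whenever $[t,t+\tau]\subset I_j$. In particular $|w_b^{\rho/\gamma}|\le C\gamma$. Moreover
$$\int_{I'}|w_b^{\gamma\rho}-w_b|\le\gamma\rho\int_{I_j}|p_b|\le C\gamma2^j.$$
Now $[|w_b|]_j\ge W_\infty/(4V)$ and $\rho=o(2^j)$. So we can fix $\gamma$, independently of $j$, such that the mean of $|U|$ on $I'$ is at least $c$. Since $|U|\le2V$, we have $|U|\ge c/2$ on a fixed proportion of $I'$.

Next, $N_{j^*}(U(t))\le\int_t^{t+\rho/\gamma}N_{j^*}(p)$, and by (12) this has mean at most $C\rho$. Markov's inequality gives a time at which $|U|\ge c/2$ and $N_{j^*}(U)\le C\rho$. As $\rho U\in C(K_j-K_j)$, the vector $u_j=U/|U|$ satisfies (13).

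By Lemma 3.1 (b), it follows that
$$c\rho_j\le N_i(u_j)\le C\rho_j,\qquad N_i(u_j^\perp)\le CA_i/\rho_j\qquad(j\le i\le j^*). \tag{14}$$

*Step 3: reduction to a bound on the areas.* Put $\sigma_j=2^{-j}A_j$ and $\delta_j=2^{-j/2}D_j$. We have $A_i\le N_i(u_j)N_i(u_j^\perp)$ and $N_i\le2^{i-j}N_j$. With (14), this gives
$$\sigma_i\le C\sigma_j\qquad(j\le i\le j^*). \tag{15}$$
Since $j^*-j\to\infty$, it follows that $\sigma_j=O(2^{j/4})$.

In the same range, $D_i\le N_i(u_j)+N_i(u_j^\perp)\le CD_j+CA_i/\rho_j$. Taking $i=j+m$ with $m$ large and fixed, and using (13), we obtain
$$\delta_{j+m}\le\tfrac12\delta_j+C\sigma_{j+m}. \tag{16}$$
Thus $\delta_j=O(2^{j/4})$, and consequently
$$\sum_j\eta_j<\infty. \tag{17}$$
If $(\sigma_j)$ is bounded, then so is $(\delta_j)$ by (16), whereas (13) gives $\delta_j\ge c\eta_j^{-1/2}\to\infty$. It remains to prove that $(\sigma_j)$ is bounded. For this, the constant in (15) must be replaced by a factor close to $1$.

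*Step 4: an almost monotone area.* Fix $\omega_0=\min\{\sqrt{W_\infty},\,W_\infty/(32V)\}$. For $|\omega|\le\omega_0$, let $h_j(\omega,\cdot)$ be the support function of $K_j(W(2^j)-\omega^2/2)$. Let $\tilde K_j$ be the body with support function
$$\frac1{2\omega_0}\int_{-\omega_0}^{\omega_0}h_j(\omega,\cdot)\,d\omega,$$
and let $\tilde N_j$ be its width function. By (9) and the monotonicity of $W$,
$$\tfrac14K_j\subset\tilde K_j\subset K_j,\qquad \tilde K_{j+1}\subset2\tilde K_j.$$
Hence $\tilde\sigma_j=2^{-j}P(\tilde K_j,u_j)$ lies between $c\sigma_j$ and $C\sigma_j$.

Put $i=\min\{j^*,(j+1)^*\}$ and $\varepsilon_j=\eta_j+\eta_{j+1}$. We claim that
$$\tilde\sigma_i\le\tilde\sigma_j\qquad\text{or}\qquad\tilde\sigma_{j+1}\le(1+C\varepsilon_j)\tilde\sigma_j. \tag{18}$$

Suppose the first inequality fails. Then $A_j/A_i\le C2^{j-i}\le C\varepsilon_j$. Write $u=u_j$ and $\omega(t)=w_u(t)$, and denote components along $u^\perp$ by the index $\perp$. Lemma 3.1 (a) gives $|p_\perp|\le N_i(p)N_i(u)/A_i$. By (12) and (14), and then (11),
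$$N_j(u^\perp)[|p_\perp|]_j\le C\varepsilon_j,\qquad [w_\perp^2]_j\le C\varepsilon_j. \tag{19}$$
Thus $[\omega^2]_j\ge W_\infty/4$, and $[|\omega|]_j\ge8\omega_0$.

We now count the oscillations of $\omega$. Cut $I_j$ into equal intervals of length between $L\rho_j$ and $2L\rho_j$. On each of them $|\int\omega|\le C\rho_j$, by (4) and (14). For $L$ large and fixed, the mean of $\omega$ on each interval is therefore at most $\omega_0$ in absolute value. On a fixed proportion of the intervals, the mean of $|\omega|$ is at least $4\omega_0$. On each of these, $\omega$ takes values above $\omega_0$ and below $-\omega_0$. So $\omega$ crosses $[-\omega_0,\omega_0]$ at least $c\,2^j/\rho_j$ times in each direction during $I_j$.

Let $t\in I_j$ with $|\omega(t)|\le\omega_0$. We have
$$\Phi(x)=W(t)-\tfrac12\omega^2-\tfrac12w_\perp^2,\qquad W(2^{j+1})\le W(t)\le W(2^j).$$
In particular $z(t)\in K_j(W(2^j)-\omega^2/2)$. Apply (10) to the points of $K_{j+1}(W(2^{j+1})-\omega^2/2)$, with $p=-\dot\omega u+p_\perp u^\perp$. This gives
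$$h_{j+1}(\omega,-\dot\omega u)-h_j(\omega,-\dot\omega u)\le Q:=\tfrac12w_\perp^2+|g_0|s_{j+1}+2N_j(u^\perp)|p_\perp|.$$
Here $Q\ge0$, and $[Q]_j\le C\varepsilon_j$ by (19). Let $\Delta^\pm(\omega)$ be the positive part of $h_{j+1}(\omega,\pm u)-h_j(\omega,\pm u)$. By homogeneity,
$$\Delta^+(\omega)(-\dot\omega)_++\Delta^-(\omega)(\dot\omega)_+\le Q.$$
Integrating over the crossings, we find
$$\frac{c\,2^j}{\rho_j}\int_{-\omega_0}^{\omega_0}(\Delta^++\Delta^-)\,d\omega\le C2^j\varepsilon_j.$$
As $\tilde N_j(u)\ge c\rho_j$, we get $\tilde N_{j+1}(u)\le(1+C\varepsilon_j)\tilde N_j(u)$. Together with $\tilde N_{j+1}\le2\tilde N_j$, this yields
$$P(\tilde K_{j+1},u_j)\le2(1+C\varepsilon_j)P(\tilde K_j,u_j).$$

Finally, Lemma 3.1 (a) and (14) give $|u_j\wedge u_{j+1}|\le C\rho_j\rho_{j+1}/A_i$. So Lemma 3.1 (d) applies to $\tilde K_{j+1}$, $u_j$, $u_{j+1}$ with $\theta\le CA_j/A_i\le C\varepsilon_j$. This proves (18).

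*Step 5: conclusion.* From a large index $j$, move to $i$ or to $j+1$ according to (18), and repeat. By (17), $\tilde\sigma$ is bounded along the indices visited. Each move from $j$ ends in $]j,j^*]$, so (15) bounds $\sigma$ at the other indices. This is the contradiction announced in Step 3. $\triangle$

### 3.2 Dimension at least four

*Proof of Theorem 3.1 (ii).* Composing with an orthogonal projection, we may assume $H=\mathbb R^4$. Let $e,d_1,d_2,d_3$ be an orthonormal basis, and set $d_{k+3}=d_k$. Fix a convex function $\phi\in\mathcal C^\infty(\mathbb R)$ that vanishes on $]-\infty,0]$, is positive elsewhere, and satisfies $\phi(1)=2$. Note that $\phi'\ge\phi$ on $[0,1]$.

A *wall* is the composition of $\phi$ with an affine function, and $\Phi$ will be a sum of walls. At stage $k$, the trajectory travels along $e$ while oscillating along $d_k$. An oblique wall then turns it towards $d_{k+1}$.

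*Step 1: parameters.* Put
$$\ell_k=(k!)^5,\qquad \rho_k=\ell_k^3,\qquad S_k=(k!)^{24},\qquad \varepsilon_k=\frac{\rho_k}{k^2S_{k+1}},\qquad \beta_k=k\varepsilon_k.$$
Write $a_k\ll b_k$ when $a_k/b_k\to0$. Since $\varepsilon_k\sim(k!)^{-9}k^{-26}$,
$$\beta_{k+1}+\frac{\rho_{k+3}}{S_{k+3}}\ll\varepsilon_k\ll\beta_k,\qquad \ell_k\ll\ell_{k+1}\ll\varepsilon_k\rho_k,\qquad \rho_{k-1}\ll\beta_kS_{k+1}\ll\rho_k. \tag{20}$$
We use indices $k\ge k_0$ with $k_0$ large. Constants do not depend on $k$ or $k_0$.

Stage $k$ begins at a time $t_k$ such that
$$S_k\le s(t_k)\le2S_k,\qquad \sup_{[0,t_k]}|z|\le2\rho_{k-1},\qquad v(t_k)=v_0e+\mu d_k-\beta_kd_{k+1}, \tag{21}$$
with $v_0\ge1$ and $\mu>0$. We start from $t_{k_0}=0$, $x(0)=S_{k_0}e$ and $v_0=\mu=1$.

We first solve (3) piece by piece, using on each piece only the walls assigned to it. These walls vanish at both ends of their piece and are nonincreasing in $s$. Hence $E<2$ throughout, every argument of $\phi$ is less than $1$, and $g_0\le0$. During stage $k$ we therefore have
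$$|g|\le C/\ell_k,\qquad |v|\le2,\qquad |\dot x|\le3,\qquad \dot s\ge1.$$
We shall see that stage $k$ decreases $W$ by at most $Ck^{-2}$. Since $W(0)\ge1/2$, we keep $W\ge1/3$ by induction.

*Step 2: the oscillation.* We omit the index $k$ on $\ell,\rho,\varepsilon$. Let
$$a=a_k(x)=\langle x-x(t_k),d_k\rangle+\ell,\qquad \sigma=s-s(t_k),\qquad \sigma'=s-S_{k+1}.$$
Define a rear pair and a front pair of walls:
$$R_k=\phi\Big(\frac{-a-\varepsilon\sigma}{\ell^2}\Big)+\phi\Big(\frac{-a-2\varepsilon\sigma}{\ell}\Big),\qquad F_k=\phi\Big(\frac{a-\rho-2\varepsilon\sigma'}{\ell^2}\Big)+\phi\Big(\frac{a-\rho-\varepsilon\sigma'}{\ell}\Big).$$
In each pair we call the first wall thick and the second thin. Follow (3) with the potential $R_k+F_k$, provisionally until $\sigma'=k\rho$. This takes a time at most $2S_{k+1}$.

Put $\omega=\langle v,d_k\rangle$ and $f=\langle g,d_k\rangle$. Along the solution, $R_k$ acts only where $|a|\ll\rho$, and $F_k$ only where $|a-\rho|\ll\rho$. Thus $-o(\rho)\le a\le\rho+o(\rho)$, and
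$$|g_0|\le2\varepsilon|f|,\qquad (a-\rho/2)f\ge\rho|f|/4,\qquad |f|\ge(R_k+F_k)/\ell^2.$$
The virial identity (4), centred at $a=\rho/2$, gives $\int_J|f|\le C(1+|J|/\rho)$ on every time interval $J$.

The arguments of the thick walls are less than $1$. So a thin wall can act only when $\sigma<\ell^2/\varepsilon$ or $\sigma'>-\ell^2/\varepsilon$. These conditions define two time intervals of length at most $2\ell^2/\varepsilon$, outside which $|g|\le C/\ell^2$. By (7), $W$ decreases by at most
$$C\Big(\frac{S_{k+1}}{\rho\ell^2}+\frac{\ell}{\varepsilon\rho}+\frac{\varepsilon S_{k+1}}{\rho}\Big)\le Ck^{-2}.$$

It follows that $\frac12\omega^2+R_k+F_k=W-\frac12\beta_k^2\ge\frac14$. On each side of $a=\rho/2$, the function $\omega$ is monotone. If $|\omega|\le1/2$, then $|\dot\omega|\ge1/(8\ell^2)$. Otherwise $|\dot a|\ge1/4$. So a stay on one side lasts at most $C\rho$. In particular, $\omega$ vanishes at some time with $\sigma'<0$, and at that time
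$$R_k+F_k\ge1/4. \tag{22}$$

There is also an upward crossing of $a=\rho/2$ with $0\le\sigma'\le C\rho$. On this passage no wall acts between $a=\rho/4$ and $a=\rho$. We stop at the time $t_k^*$ when $a=\rho-\varepsilon\rho$. The velocity is then
$$v^-=v_0e+\omega^-d_k-\beta_kd_{k+1},\qquad 0.7\le\omega^-\le2.$$

*Step 3: the turn.* For $|\mu-\omega^-|\le1/10$, put
$$v^+=(v_0+\varepsilon_k)e+\mu d_{k+1}-\beta_{k+1}d_{k+2},$$
$$n=v^--v^+=-\varepsilon_ke+\omega^-d_k-(\mu+\beta_k)d_{k+1}+\beta_{k+1}d_{k+2}.$$
From $t_k^*$ on, use the single wall
$$T_k=\phi\Big(\frac{\langle n,x-x(t_k^*)\rangle}{|n|\ell}\Big).$$

Only the component $\nu=\langle v,n\rangle/|n|$ of $v$ changes. It decreases from a value $\nu^-\ge0.4$. Thus $\int|g|\le4$, and $\frac12\nu^2+T_k$ decreases by $\int|g|^2\le C/\ell$. If $|\nu|\le0.2$, then $\dot\nu\le-c/\ell$. Otherwise the depth of penetration, which is less than $\ell$, changes at speed at least $0.1$. So the solution leaves the wall transversally at a time $t_{k+1}\le t_k^*+C\ell$. Its normal velocity is then $-\nu^-+O(1/\ell)$, and it depends continuously on $\mu$.

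The normal component of $v^+$ is
$$-\nu^-+\frac{|v^-|^2-|v^+|^2}{|n|}=-\nu^-+\frac{(\omega^-)^2-\mu^2+o(1)}{|n|}.$$
By the intermediate value theorem, we can choose $\mu$ so that $v(t_{k+1})=v^+$. The turn decreases $W$ by $O(1/\ell+\varepsilon)$, and (21) holds for $k+1$. This completes the induction, and $t_k\to\infty$.

*Step 4: no wall acts too early.* The set $B_k=\{|s|\le2S_k,\ |z|\le2\rho_{k-1}\}$ contains $x([0,t_k])$. Let $b=\langle x,d_{k+1}\rangle$. On $[t_k,t_k^*]$ we have $\dot b=-\beta_k$, and $t_k^*-t_k\ge S_{k+1}/4$. By (20), on $B_k$,
$$a_k=o(\rho_k),\qquad \langle n,x-x(t_k^*)\rangle=-\omega^-\rho_k+o(\rho_k),\qquad a_{k+1}\ge\beta_kS_{k+1}/5.$$
It follows that
$$F_k=T_k=R_{k+1}=0\quad\text{on }B_k. \tag{23}$$

On $[t_k,t_{k+1}]$ we have $a_{k+1}\ge\beta_k(t_{k+1}-t)\ge2\varepsilon_{k+1}(s(t_{k+1})-s)$. So $R_{k+1}$ vanishes there.

The wall $T_k$ vanishes on $[t_k^*-\rho_k/4,t_k^*]$, where the velocity is $v^-$. On the rest of $[t_k,t_k^*]$, the thin front wall ensures that $a_k\le\rho_k+C\varepsilon_k\rho_k$. Hence
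$$\langle n,x(t)-x(t_k^*)\rangle\le C\varepsilon_k\rho_k+(3\varepsilon_k-\beta_k/2)(t_k^*-t)<0.$$

*Step 5: no wall acts too late.* On $[t_k^*,t_{k+1}]$ we have $0\le a_k\le\rho_k$ and $s\ge S_{k+1}$, so $R_k=F_k=0$. On $[t_{k+1},t_{k+2}^*]$ the construction gives $|\langle\dot x,d_k\rangle|\le C\beta_{k+2}\ll\varepsilon_k$. The four arguments in $R_k+F_k$ therefore decrease on that interval.

On the same interval, put $\tau=s-s(t_{k+1})\ge t-t_{k+1}$. By (20),
$$\langle n,x-x(t_k^*)\rangle=\langle n,x-x(t_{k+1})\rangle\le-\tfrac12\varepsilon_k\tau+3\big(b(t_{k+1})-b\big)_+.$$
The last term vanishes until $t_{k+1}+\rho_{k+1}/6$, and again after $t_{k+1}^*$. In between, the thin wall of $R_{k+1}$ gives
$$b(t_{k+1})-b\le2\ell_{k+1}+2\varepsilon_{k+1}\tau\ll\varepsilon_k\tau.$$
So $T_k$ vanishes on $[t_{k+1},t_{k+2}^*]$.

Finally, let $t\in[t_{j-1}^*,t_j^*]$ with $j\ge k+3$. Then $s\ge S_j$ and $|z|\le2\rho_j$. The numerator in each of the five walls of index $k$ is at most $C\rho_j-\varepsilon_kS_j/2$. This is negative by (20), since $\rho_j/S_j$ decreases.

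*Step 6: conclusion.* Put
$$\Phi=\sum_{k\ge k_0}(R_k+F_k+T_k).$$
The sets $B_k$ increase to $\mathbb R^4$, so the sum is locally finite by (23). Thus $\Phi$ is convex, nonnegative and $\mathcal C^\infty$, and it satisfies $(\mathcal H)$.

A wall has zero gradient wherever it vanishes. By Steps 4 and 5, the curve $(x,v)$ therefore solves (3) for $\Phi$. We have $\Phi(x(t_k))=0$, while $\limsup\Phi(x(t))\ge1/4$ by (22). The component of $\dot x(t_k)$ along $d_k$ is at least $0.6$, and that of $\dot x(t_{k+1})$ is zero. So $\dot x$ has no limit. $\triangle$

## 4 Some Remarks

For comparison, here is the corresponding result when viscous friction is present.

**Theorem 4.1** ([1]) *Let $\Phi$ be convex, satisfy $(\mathcal H)$ and attain its minimum, and let $\alpha,\beta>0$ be constant. Then every trajectory of (2) converges weakly to a minimizer of $\Phi$.*

**Bounded trajectories need not converge.** Theorem 4.1 fails for (1), even for coercive functions in the plane. Take $\Phi(x)=\phi(|x|^2-1)$ with $\phi$ as in Section 3.2, and suppose $x(0)\wedge\dot x(0)\ne0$. The trajectory is bounded, and $g=a(t)x$ with $0\le a\le a|x|^2$.

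By (3), $J=x\wedge v$ satisfies $\dot J=-aJ$. Put $I(t)=\int_0^t|v|^2$. Identity (4) gives $\int_0^ta\le I(t)+C$. Hence $\dot I\ge cJ^2\ge c'\exp(-2I)$, and
$$I(t)\ge\tfrac12\log t-C.$$
So $E(t)-\min\Phi$ is not $o(1/t)$. Since $g\in L^2$, neither is $|\dot x(t)|^2$. The rates for the energy and the velocity in Theorem 2.1 (iii) are thus optimal, and by its last assertion $x(t)$ does not converge. Non-convergence under weak viscous damping was studied by Cabot-Engler-Gadat [8].

**The bound on the Hessian.** Theorem 2.1 (i) is false under $(\mathcal H)$ alone. Choose a smooth $g:[0,+\infty[\to[0,1/4]$ that vanishes near $0$, has integral at most $1/2$, and equals $1/4$ at the positive integers. Put $v=1-\int_0^tg$ and $x=\int_0^t(v-g)$. Since $\dot x\ge1/4$, we can define a smooth $\Phi\ge0$ on $\mathbb R$ by $\Phi=0$ on $]-\infty,0]$ and $\Phi'(x(t))=g(t)$. Then (3) holds, but the gradient does not tend to zero.

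**The critical dimension.** A heuristic count explains the threshold in $\mathbb R^n$. An oscillation of amplitude $\rho$ dissipates energy at a rate of at least about $\rho^{-2}$, so it survives only if $\rho$ is much larger than $\sqrt t$. The walls that it meets must also be almost at rest. If the $n-1$ transversal directions are used in turn, the sections need a volume much larger than $t^{(n-1)/2}$. With one direction at rest, their volume grows at most like $t^{n-2}$. The two exponents coincide for $n=3$, which is why Section 3.1 needs the summable errors in (18).

**Origin of the tools.** The proof of Theorem 2.1 (ii) is an interpolation argument of Landau and Gagliardo-Nirenberg type. The monotonicity in Proposition 3.1 is familiar for conservative systems whose force lies in a cone [9]. The averaged width $\tilde N_j$ is modelled on the action of a one-dimensional oscillator, the classical adiabatic invariant [3]. The interpretation of Hessian damping as an imperfect shock goes back to [1,5].
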